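# A SHORT PROOF OF THE INAPPROXIMABILITY OF THE DIRECTED STEINER CYCLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Steiner cycle problem asks for a cheapest simple cycle through prescribed terminals of a weighted complete graph. Steinová proved that, unless $P=NP$, its directed version with arbitrary positive costs and a fixed number $k>3$ of terminals cannot be approximated within any ratio polynomial in the input size. Her proof relies on the hardness of finding two disjoint directed paths. We give a short proof, valid for every fixed $k\ge2$, that uses only the $NP$-completeness of satisfiability. The graph in our reduction is a union of three families of paths, and it is analyzed by following a cycle from one terminal in both directions at once.

**Keywords:** Inapproximability, Steiner cycle, directed graphs, disjoint paths, satisfiability

**Mathematics Subject Classification 2000:** 68Q17, 68Q25, 68W25

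## 1 INTRODUCTION

A traveling salesman has to visit every vertex of a graph. In the *minimum Steiner cycle problem* (SCP), only some vertices, the terminals, are mandatory, but no vertex may be visited twice. One might hope that a constant number of terminals makes the problem easy. Steinová [7] showed that this fails for directed graphs with arbitrary positive costs: unless $P=NP$, four terminals already rule out every polynomial approximation ratio.

The proof in [7] starts from the directed two disjoint paths problem and makes unwanted edges expensive, as Sahni and Gonzalez [6] did for the traveling salesman problem. The difficulty lies in the theorem of Fortune, Hopcroft and Wyllie [2], cited there, that the disjoint paths problem is $NP$-complete. Its proof introduces a gadget called a *switch* and a lemma on the disjoint paths that can cross it. The switches are then stacked and wired to variable gadgets and clause gadgets.

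The closest recent work is by Klimm and Matuschke [5, Appendix C]. In a $\Sigma_2^P$-hardness proof for a different problem, they use a simplified switch, analyzed by a lemma with several cases, to encode forbidden pairs of edges.

We prove Steinová's theorem by one reduction from satisfiability, with no intermediate problem, no variable gadgets and no separate switch lemma. Starting at a terminal, we follow the cycle forwards and backwards simultaneously. After one binary choice in each switch, every move is forced for the same reason: there are two candidate vertices, and one of them has already been used.

The ingredients have known sources. Two paths running through a stack of switches in opposite directions, and induction along the stack, come from [2]. Our switch is a stripped-down form of theirs. It has the same purpose as the one in [5], and we do not claim it as new. Viewing satisfiability as a choice of compatible literals, one per clause, goes back to Karp [4], and its formulation as a path avoiding forbidden pairs is due to Gabow, Maheshwari and Osterweil [3]. Our contribution is the direct reduction and its short verification. It also covers two and three terminals, cases that can be derived from [2] as well.

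Section 2 fixes the notation, Section 3 contains the proof, and Section 4 compares it with the original one.

## 2 PRELIMINARIES

All graphs are directed, and all paths and cycles are directed and simple. We write a path as the sequence of its vertices. If a path $P$ ends where a path $Q$ starts, then $PQ$ is their concatenation.

For a constant $k$, an instance of *$k$-SCP* consists of a complete directed graph, an edge cost function $c$ with positive rational values written in binary, and $k$ distinct vertices called *terminals*. A *Steiner cycle* is a cycle $S$ containing all terminals. The goal is to minimize its total edge cost $c(S)$. An *approximation algorithm with ratio $\rho$* runs in polynomial time and returns a Steiner cycle of cost at most $\rho$ times the optimum.

Let $\varphi=C_1\wedge\dots\wedge C_m$ be a formula in conjunctive normal form. An *occurrence* in $C_j$ is a pair $(\ell,j)$, where $\ell$ is a literal of $C_j$. A *conflict* is an unordered pair of occurrences whose literals are negations of each other. Literals can be made true simultaneously exactly when no two of them are complementary. Hence $\varphi$ is satisfiable if and only if we can choose one occurrence in each clause so that no two chosen occurrences form a conflict.

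## 3 HARDNESS OF DIRECTED $k$-SCP

We reduce from the following problem.

**Definition 1.** The *satisfiability problem* (SAT) asks whether a given formula in conjunctive normal form has a satisfying assignment.

**Lemma 1** ([1, 4])**.** SAT is $NP$-complete.

**Theorem 1.** Let $k\ge2$ be fixed. If $P\ne NP$, then directed $k$-SCP cannot be approximated within any ratio polynomial in the input size.

**Proof.** Suppose that an algorithm $A$ achieves such a ratio. We use it to decide SAT in polynomial time. An instance with $n$ vertices and costs in $\{1,2^n\}$ has size $O(n^3)$, so on these instances the ratio of $A$ is at most $\rho(n)$ for some polynomial $\rho$. Fix an integer $n_0\ge k$ such that $n\rho(n)<2^n$ for all $n\ge n_0$.

*Construction.* Let $\varphi=C_1\wedge\dots\wedge C_m$ be a formula with conflicts $e_1,\dots,e_r$. By adding clauses $y\vee\neg y$ with new variables $y$, we may assume that $r\ge n_0$.

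Take vertices $a_0,\dots,a_r$, $b_0,\dots,b_r$ and $d_0,\dots,d_m$. For each of the two orderings $(u,v)$ of each conflict, take three more vertices $x_{uv},p_{uv},q_{uv}$. All these vertices are distinct, except that

$$a_0=b_0,\qquad d_0=a_r,\qquad d_m=b_r.$$

The graph $G$ is the union of the following paths.

- For each conflict $e_i$ and both of its orderings $(u,v)$, the paths
$$P_{uv}=a_{i-1}\,x_{uv}\,p_{uv}\,a_i\qquad\text{and}\qquad Q_{uv}=b_i\,q_{uv}\,x_{vu}\,b_{i-1}.$$
Note the reversed subscript of $x$ in $Q_{uv}$.

- For each clause $C_j$ and each occurrence $u$ in it, the path
$$R_u=d_{j-1}\,p_{uz_1}\,q_{uz_1}\dots p_{uz_h}\,q_{uz_h}\,d_j,$$
where $z_1,\dots,z_h$ are the occurrences in conflict with $u$, in any order. For $h=0$, this is a single edge.

Let $n\ge n_0$ be the number of vertices of $G$. Give the edges of $G$ cost $1$, and add all missing edges with cost $2^n$. The terminals are $a_0,\dots,a_{k-2}$ and $a_r$. This instance can be built in polynomial time. Let $S$ be the cycle that $A$ returns on it. It suffices to show that $\varphi$ is satisfiable if and only if $c(S)<2^n$.

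*The $\Rightarrow$ direction.* Choose an occurrence $w_j$ in each clause $C_j$, with no two in conflict. Write each conflict as $e_i=\{u_i,v_i\}$, where $u_i$ is not chosen, and put $P_i=P_{u_iv_i}$ and $Q_i=Q_{u_iv_i}$. Consider the closed walk

$$P_1\cdots P_r\;R_{w_1}\cdots R_{w_m}\;Q_r\cdots Q_1.$$

It visits each $a$-, $b$-, $d$- and $x$-vertex once. It repeats no $p$- or $q$-vertex either, since the only $R$-path through $p_{u_iv_i}$ or $q_{u_iv_i}$ is $R_{u_i}$, which is not used. So it is a Steiner cycle of cost at most $n$, and $c(S)\le n\rho(n)<2^n$.

*The $\Leftarrow$ direction.* Let $c(S)<2^n$. Then $S$ is a cycle of $G$ through $a_0$ and $a_r$. We show by induction on $i\le r$ that $S$ contains a path

$$T_i=Q_i\cdots Q_1\,P_1\cdots P_i$$

from $b_i$ to $a_i$, where $P_l=P_{u_lv_l}$ and $Q_l=Q_{u_lv_l}$ for some ordering $(u_l,v_l)$ of $e_l$. The path $T_0$ is the single vertex $a_0=b_0$.

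For $1\le i\le r$, we extend $T_{i-1}$ along $S$ three times, each time by one vertex at each end. As long as the current path misses $a_r$, the remaining vertices of $S$ form a path containing $a_r$. Hence *the two new vertices lie outside the current path, and they can coincide only at $a_r$.*

1. The two $x$-vertices of $e_i$ are the only out-neighbors of $a_{i-1}$ and the only in-neighbors of $b_{i-1}$. As the new vertices differ, there is an ordering $(u,v)$ of $e_i$ such that $x_{uv}$ follows $a_{i-1}$ and $x_{vu}$ precedes $b_{i-1}$.

2. The out-neighbors of $x_{uv}$ are $p_{uv}$ and $b_{i-1}$. The in-neighbors of $x_{vu}$ are $q_{uv}$ and $a_{i-1}$. Since $b_{i-1}$ and $a_{i-1}$ are already used, the new ends are $p_{uv}$ and $q_{uv}$.

3. The out-neighbors of $p_{uv}$ are $a_i$ and $q_{uv}$. The in-neighbors of $q_{uv}$ are $b_i$ and $p_{uv}$. Since $q_{uv}$ and $p_{uv}$ are already used, the new ends are $a_i$ and $b_i$.

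Thus $S$ contains $Q_{uv}T_{i-1}P_{uv}$, and setting $(u_i,v_i)=(u,v)$ completes the induction.

The rest of $S$ is a path $R$ from $a_r=d_0$ to $b_r=d_m$ whose inner vertices avoid $T_r$. As $T_r$ contains all $a$-, $b$- and $x$-vertices, no edge of $R$ enters an $a$-vertex, leaves a $b$-vertex or touches an $x$-vertex. This excludes every edge of every path $P_{uv}$ or $Q_{uv}$, so $R$ lies in the union of the paths $R_u$. These paths are internally disjoint, and those of clause $C_j$ lead from $d_{j-1}$ to $d_j$. Therefore

$$R=R_{w_1}\cdots R_{w_m},$$

where $w_j$ is an occurrence in $C_j$. No $u_i$ is among $w_1,\dots,w_m$, because the inner vertex $p_{u_iv_i}$ of $R_{u_i}$ lies on $T_r$. Hence no two of $w_1,\dots,w_m$ form a conflict, and $\varphi$ is satisfiable. □

The result of [2] on which the original proof rests now follows as a by-product.

**Corollary 1.** Given a directed graph and distinct vertices $s_0,t_0,s_1,t_1$, it is $NP$-complete to decide whether there are vertex-disjoint paths from $s_0$ to $t_0$ and from $s_1$ to $t_1$.

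**Proof.** Membership in $NP$ is clear. The proof above shows that $\varphi$ is satisfiable if and only if $G$ has a cycle through $a_0$ and $a_r$. Split $a_0$ into a vertex $s_0$ with its outgoing edges and a vertex $t_1$ with its incoming edges. Split $a_r$ into $s_1$ and $t_0$ in the same way. The cycles through $a_0$ and $a_r$ then correspond exactly to the required pairs of paths. □

The bound $k\ge2$ in Theorem 1 cannot be lowered, since a cheapest cycle through a single terminal can be found by shortest path computations.

## 4 CONCLUSION

We have derived directly from SAT that, unless $P=NP$, directed $k$-SCP with arbitrary positive costs has no polynomial approximation ratio for any fixed $k\ge2$. Table 1 compares this proof with the original one, including the part that the latter cites. Placing a switch on every conflict is what removes the variable gadgets. The price is that the number of vertices can be quadratic in the length of the formula, which does not affect the theorem.

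| | [7] together with [2] | Section 3 |
|---|---|---|
| intermediate problem | two disjoint paths | none |
| components | switches, variable gadgets, clause gadgets | switches, clause paths |
| analysis of the switches | a switch lemma, then induction | one induction with three steps |
| number of switches | one per occurrence | one per conflict |

Table 1. The two routes from satisfiability to the inapproximability of directed $k$-SCP.
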